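# Solving Limited Memory Influence Diagrams with a Few Wide Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limited memory influence diagrams with bounded treewidth and boundedly many states per variable admit a fully polynomial approximation scheme. The treewidth bound, however, lets each decision see only a few variables. We study diagrams in which some decisions, called wide, have arbitrarily many parents. We assume that the rest of the graph has bounded treewidth, that the number of states is bounded, and that the overall utility lies in $[0,1]$. For a fixed number of wide decisions that do not forget, we find a strategy within any fixed additive error in deterministic quasi-polynomial time. In such models this covers nonmyopic value of information and decentralized detection with dependent sensors. Unless NP has subexponential algorithms, quasi-polynomial time is necessary already for one wide decision and a large enough constant number of states. Some constant additive error is NP-hard to achieve for two wide decisions with different information, and also for unboundedly many wide decisions that do not forget.

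## 1 Introduction

Limited memory influence diagrams (LIMIDs) [15] describe teams of agents who share a utility and act on different information. Mauá, de Campos and Zaffalon [16, 17] proved that they have a fully polynomial time approximation scheme when the treewidth and the number of states per variable are bounded. They also proved that the bound on the states cannot be dropped unless P = NP.

The treewidth in that result counts the arcs entering decisions, so every agent must act on a bounded amount of information. This excludes some of the oldest problems in the field. A physician orders tests and then reads *all* the results [13, 14]. Sensors compress their readings and a fusion center combines *all* the messages [21, 22]. The world may be a simple chain in these problems, and yet one decision makes the treewidth linear. Decisions with many parents are also the main obstacle reported in the experiments of [16].

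We call such decisions *wide*, and we leave their incoming arcs out of the treewidth. The table summarizes our results when the remaining treewidth and the number of states are bounded and the overall utility lies in $[0,1]$. The lower bounds hold for a suitable constant number of states.

| Wide decisions | Approximation within a fixed additive error |
|---|---|
| a fixed number, no forgetting | quasi-polynomial time (Theorem 4) |
| one | needs quasi-polynomial time unless NP ⊆ SUBEXP (Theorem 5) |
| two, with arbitrary parents | NP-hard for some error (Theorem 6) |
| unboundedly many, no forgetting | NP-hard for every error below 1/2 (Theorem 7) |

The value of one given design can be estimated by sampling. The difficulty is to search the exponentially many designs. A part of the diagram affects a wide decision through a whole distribution of posterior beliefs. Discretizing those beliefs gives polynomially many states, and the scheme of [16] is exponential in the number of states. We show that polylogarithmically many *signed* coordinates suffice. The main step is to approximate the reciprocal of a positive tree-structured likelihood by a tree-structured function of polylogarithmic dimension. The diagram itself need not be positive or mixing.

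Section 2 defines the problem and states the complexity results. Section 3 develops the representation, and Section 4 gives the algorithm. Sections 5 and 6 discuss related work and open questions. The hardness proofs are in the appendix.

## 2 Diagrams with Wide Decisions

A LIMID $\mathcal L$ is a directed acyclic graph on $N\ge4$ chance, decision and value variables. We write $\mathrm{pa}_X$ for the parents of $X$, and $\mathrm{fa}_X=\mathrm{pa}_X\cup\{X\}$. Chance and decision variables have at most $\kappa\ge2$ states. Each chance variable has a rational conditional probability table. Each value variable $V$ is childless and has a rational utility function $u_V$ of its parents. **Throughout, the overall utility $U=\sum_Vu_V$ takes values in $[0,1]$.** The bit length of the graph and the tables is $|\mathcal L|$. Logarithms are to base two.

A *policy* for a decision maps the states of its parents to an action. A *strategy* $s$ consists of one policy per decision and has expected utility $\mathrm E_s[\mathcal L]$. The maximum of this quantity is $\mathrm{MEU}[\mathcal L]$.

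**Definition 1.** *Let some decisions $W_1,\dots,W_d$ be marked as* wide, *and call the others* narrow. *The* residual treewidth *is the treewidth of the moral graph of the diagram obtained by deleting all arcs into wide decisions. The wide decisions satisfy* no forgetting *if $\mathrm{fa}_{W_j}\subseteq\mathrm{pa}_{W_{j+1}}$ for every $j<d$.*

Narrow decisions may be arbitrarily many and may forget. A wide decision may influence later observations and later narrow decisions. Its policy is too large to tabulate, so we represent it by a circuit. We also allow each narrow policy to carry a rational cost, with a feasible budget on the total cost. In that case the MEU is taken over the strategies within the budget.

**Example 2** (Value of information). *Take a Bayesian network with bounded treewidth and number of states. For each variable $X$, add a narrow decision on whether to buy it, and a report that equals $X$ if it is bought and is blank otherwise. One wide decision sees all reports. The utility depends on its action and on a fixed number of variables. The residual treewidth is bounded, and solving the diagram selects the best set of observations within the budget.*

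**Example 3** (Decentralized detection). *Let a hypothesis and the readings of many sensors be variables of such a network, so that the readings may be dependent given the hypothesis. Each sensor is a narrow decision that maps its reading to a message. The fusion center is a wide decision that sees all messages, and it earns utility one if it names the hypothesis.*

Our main result is the following.

**Theorem 4.** *Fix $\kappa$, $w$, $d\ge1$ and a rational $\epsilon\in(0,1)$. Consider LIMIDs with at most $\kappa$ states per variable, residual treewidth at most $w$, and $d$ wide decisions satisfying no forgetting. A deterministic algorithm estimates $\mathrm{MEU}[\mathcal L]$ within $\epsilon$ and finds a strategy $s$ within the budget such that*
$$\mathrm E_s[\mathcal L]\ge \mathrm{MEU}[\mathcal L]-\epsilon .$$
*It runs in time $2^{(\log N)^{C}}\mathrm{poly}(|\mathcal L|)$, where $C=C(\kappa,w,d,\epsilon)$. The wide policies of $s$ can be evaluated in polynomial time. For $d=1$ the running time is $2^{(\epsilon^{-1}\log N)^{C'}}\mathrm{poly}(|\mathcal L|)$, where $C'=\kappa^{O(w+1)}$ does not depend on $\epsilon$.*

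This approximation problem is therefore not NP-hard unless NP has quasi-polynomial algorithms. It is also unlikely to be in P. Recall that NP ⊄ SUBEXP means that, for some $\delta>0$, 3-SAT on formulas of length $n$ cannot be solved in time $2^{O(n^\delta)}$.

**Theorem 5.** *Assume NP ⊄ SUBEXP. There is $c>0$ such that, for every large enough $\kappa$ and every $\eta\in(0,1/4)$, no algorithm distinguishes $\mathrm{MEU}\ge1-\eta$ from $\mathrm{MEU}\le1/2+\eta$ in time $2^{O((\log|\mathcal L|)^{c\kappa})}$. This holds for LIMIDs with one wide decision, at most $\kappa$ states per variable and residual treewidth at most 3.*

Neither condition on the wide decisions can be removed from Theorem 4.

**Theorem 6.** *There are constants $\kappa_0$ and $\epsilon_0>0$ for which it is NP-hard to distinguish $\mathrm{MEU}=1$ from $\mathrm{MEU}\le1-\epsilon_0$. This holds for LIMIDs with two wide decisions that have arbitrary parents, at most $\kappa_0$ states per variable and residual treewidth at most 3.*

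**Theorem 7.** *Consider LIMIDs with at most 48 states per variable and residual treewidth at most 3.*

*(i) With one wide decision, estimating the MEU within $N^{-5}$ is NP-hard.*

*(ii) With unboundedly many wide decisions satisfying no forgetting, distinguishing $\mathrm{MEU}\ge1-\eta$ from $\mathrm{MEU}\le\eta$ is NP-hard for every fixed $\eta\in(0,1/2)$.*

The proofs of Theorems 5–7 use no budget. They are deferred to the appendix.

## 3 Networks of Signed Valuations

Fix a rooted binary tree $T$ with at least two leaves, and let $|T|$ be its number of nodes. Each leaf has an *input* from a finite set, which may be a singleton.

**Definition 8.** *A* network of dimension $r$ *on $T$ assigns a vector in $\mathbb Q^r$ to each leaf and each value of its input. It assigns a bilinear map $\mathbb Q^r\times\mathbb Q^r\to\mathbb Q^r$ to each internal node. Given the inputs, the* valuation *of a leaf is its vector, and that of an internal node is its map applied to the valuations of its children. The network computes the first coordinate of the valuation at the root. Its* coefficients *are the entries of the leaf vectors and of the bilinear maps.*

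Coefficients may be negative. Any linear function of the root valuation can serve as the output, by absorbing it into the map at the root.

**Lemma 9.** *The following hold for functions computed by networks on $T$.*

*(i) Fixing an input, or summing over it, does not increase the dimension.*

*(ii) A product of functions of dimensions $r$ and $r'$ has dimension at most $rr'$.*

*(iii) A homogeneous polynomial of degree $D$ in functions whose dimensions add up to $r$ has dimension at most $\min\{r^D,(D+1)^r\}$.*

*Proof.* For (i), select or add the leaf vectors. For (ii), take tensor products of the valuations. For (iii), concatenate the valuations and list all monomials of degree $D$ in the $r$ entries. Each such monomial at a node is a bilinear function of the lists at its children. □

### 3.1 From Diagrams to Networks

Let $\mathcal L$ be as in Theorem 4. Put $O_1=\mathrm{pa}_{W_1}$ and $O_j=\mathrm{pa}_{W_j}\setminus\mathrm{fa}_{W_{j-1}}$. Let $x$ denote the narrow policies, $o=(o_1,\dots,o_d)$ the states of the sets $O_j$, and $a=(a_1,\dots,a_d)$ the wide actions.

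Suppose that $x$ is followed and the wide decisions are held at $a$. Let $P(x,o,a)$ be the probability of observing $o$, and let $Q(x,o,a)$ be the expectation of $U$ times the indicator of that event. Then $0\le Q\le P$. Wide policies that respond to $o$ with the actions $a(o)$ earn $\sum_oQ(x,o,a(o))$. By no forgetting, the best expected utility attainable with $x$ is
$$F(x)=\sum_{o_1}\max_{a_1}\cdots\sum_{o_d}\max_{a_d}Q(x,o,a).\tag{1}$$

We will need to divide $Q$ by a normalizing function. The natural choice $P$ can vanish, and its valuations can have entries of very different sizes. The next lemma supplies a better one.

**Lemma 10.** *Let $k=\kappa^{3w+3}$. In polynomial time one can construct a tree $T$ with $O(N)$ nodes and height $O(\log^2N)$, a network of dimension $2k$ for $Q$, and a network of dimension $k$ for a function $M$ such that*
$$Q\le M,\qquad \sum_oM(x,o,a)\le3\quad\text{for all }x,a.$$
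*All coefficients of the network for $M$ lie in $[\lambda_0,2]$, where $\lambda_0=1/(k^3|T|)$.*

*Proof.* The leaves of $T$ are the following factors:

- the table of each chance variable;
- the policy of each narrow decision, written as a 0/1 table, with that policy as input;
- the constant 1 on the parents of each value variable;
- for each wide decision and each variable of $\bigcup_jO_j$, the indicator of one state, with that state as input.

Summing their product over all variables gives $P$.

A graph of fixed treewidth $w$ has a binary tree decomposition of width at most $3w+2$ and depth $O(\log N)$, computable in polynomial time [5]. Assign each factor to a bag containing its variables. At each bag, join its factors and the subtrees built for its children by a balanced binary tree. This defines $T$.

The *separator* of a node consists of the variables that occur both in a leaf below it and in some other leaf. It lies within a bag, so it has at most $k$ states. Let the valuation of the node be the product of the factors below it, summed over the variables outside the separator. These valuations form a network for $P$, whose bilinear coefficients are the indicators that three separator states agree. Pad it with zeros to dimension $k$. All coefficients lie in $[0,1]$.

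For $Q$, use the pairs of [16]. Replace the factor of a value variable $V$ by $(1,u_V)$ and any other factor $f$ by $(f,0)$. Combine $(p,u)$ and $(q,v)$ into $(pq,pv+qu)$, and output the second part at the root.

Define $M$ by adding $\lambda_0$ to every coefficient of the network for $P$. Then $M\ge P\ge Q$. Expand $M$ over the sets $S$ of nodes that use the constant coefficients $\lambda_0$, the other nodes using their original coefficients. Now sum over $o$. The indicator leaf of an observed variable becomes the constant 1 if it is outside $S$, and gains a factor of at most $\kappa$ if it is in $S$.

Fix the index on every edge of $T$ that meets $S$. The remaining sum factors over the components of $T-S$. A component contributes either zero, or the product of its factors summed over the variables that occur only in that component. Each summed variable has its own factor there, namely its table, its policy or, for a wide decision, its indicator. Bounding the other factors by one and summing in reverse topological order gives at most one.

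An internal node meets at most three edges, a leaf meets one, and $\kappa\le k$. Hence $S$ contributes at most $(\lambda_0k^3)^{|S|}$. The total is at most $(1+\lambda_0k^3)^{|T|}<3$. □

### 3.2 Negative Powers of Positive Networks

In this subsection, $M$ is computed by any network of dimension $k$ and height $H$ whose coefficients all lie in $[\lambda,1]$, with $\lambda>0$ rational. Fix an integer $D\ge1$ and a rational $\gamma\in(0,1)$, and put
$$\Lambda=\Bigl\lceil k+D+H+\log\frac{k}{\lambda\gamma}\Bigr\rceil,\qquad \Gamma=(k/\lambda)^D .$$
For a large absolute integer constant $c$, set
$$R=2\Lambda^{ck},\qquad \delta_j=\frac{\gamma}{16}\,(32R^2\Gamma)^{j-H}\quad(0\le j\le H).$$

Let $\mathcal S$ be the probability simplex in $\mathbb R^k$, and let $\mathcal S_\lambda$ consist of its points with all coordinates at least $\lambda/k$. Normalizing a vector of $[\lambda,1]^k$ gives a point of $\mathcal S_\lambda$. Define the kernel
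$$K(p,\ell)=(p\cdot\ell)^{-D}\in[1,\Gamma],\qquad p\in\mathcal S_\lambda,\ \ell\in\mathcal S.$$
Here $p$ stands for a normalized valuation, and $\ell$ stands for the rest of the tree.

**Lemma 11.** *Every $R\times R$ matrix $(K(p_i,\ell_j))_{i,j}$ has determinant less than $\delta_0^R$ in absolute value.*

*Proof.* Round each coordinate of $p$ up to a power of two, obtaining $\bar p$. There are at most $\Lambda^k$ possible vectors $\bar p$. Write
$$K(p,\ell)=(\bar p\cdot\ell)^{-D}(1-y)^{-D},\qquad y=\frac{(\bar p-p)\cdot\ell}{\bar p\cdot\ell}\in[0,1/2].$$
Truncating the series of $(1-y)^{-D}$ after degree $m$ changes $K$ by at most
$$\Gamma\sum_{i>m}\binom{D+i-1}{i}2^{-i}\le\Gamma\,(2/3)^m\sum_{i\ge0}\binom{D+i-1}{i}(3/4)^i=\Gamma\,4^D(2/3)^m .$$
For fixed $\bar p$, the truncation is a polynomial of degree at most $m$ in $p$. The truncated kernel therefore has rank at most $\Lambda^k(m+1)^k$.

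Let $\rho=\delta_0^2/(2R^2\Gamma)$. Since $\log(1/\rho)=O(c\Lambda^3)$, some $m=O(c\Lambda^3)$ makes the error at most $\rho$. For large $c$ the rank is then at most $R/2$. So all singular values of the matrix are at most $R\Gamma$, and half of them are at most $R\rho$. Their product is at most $(R^2\Gamma\rho)^{R/2}<\delta_0^R$. □

Low rank at each node is not enough, because the weights of a signed approximation could grow as they are combined. We need a linear operation that also resets their size.

A *measure* $\mu$ is a finitely supported real function on $\mathcal S_\lambda$. Write $\|\mu\|=\sum_g|\mu(g)|$ and $K\mu(\ell)=\sum_g\mu(g)K(g,\ell)$. We say that $\mu$ *imitates $p$ within $e$* if $|K\mu(\ell)-K(p,\ell)|\le e$ for all $\ell\in\mathcal S$.

**Lemma 12.** *Let $\delta_0\le\delta<1$. There is a set $I\subset\mathcal S_\lambda$ of fewer than $R$ points and a linear map $\Pi_\delta$ from measures to measures supported on $I$ with the following property. If $\nu$ imitates some $p\in\mathcal S_\lambda$ within $\delta/R$, then $\|\Pi_\delta\nu\|\le3R$, and $\Pi_\delta\nu$ imitates $p$ within $8\delta$.*

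*Proof.* Take rational grids in $\mathcal S_\lambda$ and $\mathcal S$ so fine that moving either argument to its nearest grid point changes $K$ by at most $\delta/R$. Consider the square matrices $A=K(I,J)$ of order at most $R$ on grid points, including the empty matrix, whose determinant is one. Choose one that maximizes $|\det A|/\delta^{|I|}$. It is invertible, and Lemma 11 gives $|I|<R$.

Compare $A$ with the matrices obtained by replacing a row, replacing a column, deleting one of each, and adding one of each. By Cramer's rule and the Schur complement formula, all grid points $p_0,\ell_0$ satisfy the entrywise bounds
$$|K(p_0,J)A^{-1}|\le1,\qquad|A^{-1}K(I,\ell_0)|\le1,\qquad|A^{-1}|\le1/\delta,$$
$$|K(p_0,\ell_0)-K(p_0,J)A^{-1}K(I,\ell_0)|\le\delta.$$

Define $\Pi_\delta\nu=K\nu(J)\,A^{-1}$, where $K\nu(J)$ is a row vector. Let $p_0$ be the grid point nearest to $p$. Then $K\nu(J)=K(p_0,J)+z$ with $|z|\le2\delta/R$. By the first and third bounds, each entry of $\Pi_\delta\nu$ has absolute value at most 3. By the second and fourth,
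$$|K\Pi_\delta\nu(\ell_0)-K(p_0,\ell_0)|\le3\delta .$$
Now let $\ell$ be arbitrary and let $\ell_0$ be its nearest grid point. Passing from $\ell_0$ to $\ell$ changes the first term by at most $3R\cdot\delta/R$. Passing from $(p_0,\ell_0)$ to $(p,\ell)$ changes the second by at most $2\delta/R$. □

**Theorem 13.** *Let $M$ be computed by a network of dimension $k$ and height $H$ with coefficients in $[\lambda,1]$. There is a network of dimension $R=\Lambda^{O(k)}$ on the same tree whose function $G$ satisfies*
$$1-\gamma\le G\,M^D\le1$$
*on all inputs. It can be constructed in time $2^{R^{O(1)}}$ times a polynomial in the size of the given network. Its size is polynomial in that size and $R$.*

*Proof.* Fix the inputs. Write the valuation of the given network at a node $t$ as $s_tp_t$, with $s_t>0$ and $p_t\in\mathcal S_\lambda$. If $t$ has height $j$, its new valuation will be $s_t^{-D}\mu_t$, where $\mu_t$ is supported on the set $I$ of $\Pi_{\delta_j}$ and
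$$\|\mu_t\|\le3R,\qquad\mu_t\text{ imitates }p_t\text{ within }8\delta_j.\tag{2}$$
At a leaf, obtain $\mu_t$ by applying $\Pi_{\delta_0}$ to the unit mass at $p_t$.

Let $t$ be internal, with bilinear map $B$, and mark the data of its children by primes. Note that $B(g,h)\in[\lambda,1]^k$ for all $g,h\in\mathcal S$. Define a measure $\mu'*\mu''$ by placing, for each pair $(g,h)$, the mass
$$\mu'(g)\,\mu''(h)\,\|B(g,h)\|_1^{-D}\quad\text{at the point}\quad B(g,h)/\|B(g,h)\|_1 .$$
The new map at $t$ is $(\mu',\mu'')\mapsto\Pi_{\delta_j}(\mu'*\mu'')$. It is bilinear and does not depend on the inputs. Put $\sigma=\|B(p',p'')\|_1\le k$. Since $s_t=s's''\sigma$, this map yields the valuation $s_t^{-D}\mu_t$ with $\mu_t=\Pi_{\delta_j}(\sigma^D\mu'*\mu'')$.

To verify (2), observe that
$$K(\mu'*\mu'')(\ell)=\sum_{g,h}\mu'(g)\mu''(h)\,(\ell\cdot B(g,h))^{-D}.$$
For fixed $\ell$ and $h$, we have $\ell\cdot B(g,h)=b\,(g\cdot\ell')$ with $\ell'\in\mathcal S$ and $b\ge\lambda$. Replacing $\mu'$ by the unit mass at $p'$ therefore changes the sum by at most $3R\lambda^{-D}\cdot8\delta_{j-1}$. Next, replacing $\mu''$ by the unit mass at $p''$ changes it by at most $\lambda^{-D}\cdot8\delta_{j-1}$. The result is $\sigma^{-D}K(p_t,\ell)$. Hence $\sigma^D\mu'*\mu''$ imitates $p_t$ within $32R\Gamma\delta_{j-1}=\delta_j/R$, and Lemma 12 gives (2).

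At the root, apply the linear function $\mu\mapsto K\mu(e_1)$, where $e_1$ is the first unit vector. Since $K\ge1$ and $8\delta_H=\gamma/2$, the result is $M^{-D}$ times a factor in $[1-\gamma/2,1+\gamma/2]$. Dividing by $1+\gamma/2$ gives $G$.

The kernel is Lipschitz in each argument, with constant $D(k/\lambda)^{D+1}$ for the $\ell_1$ norm. So the grids have $2^{\Lambda^{O(1)}}$ points, and the matrices $A$ can be found by exhaustive search within the stated time. The remaining operations are rational linear algebra of order at most $R$. □

## 4 A Quasi-Polynomial Approximation Scheme

We now prove Theorem 4. We first replace the function (1) by a network, and then optimize that network.

Let $M$ be as in Lemma 10, and let $\gamma=\epsilon/(18d\kappa^d)$ and $D=\lceil\gamma^{-2}\rceil$. Define
$$M_j(x,o_{\le j},a_{<j})=\sum_{a_j,\,o_{j+1},\,\dots,\,o_d,\,a_d}M(x,o,a).$$
For each $x$, the sum of $M_j$ over its other arguments is at most $3\kappa^d$. The network for $M_j$ has dimension $k$ and coefficients in $[\lambda_0,2\kappa]$. After rescaling these coefficients, Theorem 13 gives a network $G_j$ with
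$$1-\gamma\le G_jM_j^{D-1}\le1.$$

To remove a maximum, we use a Bernstein polynomial. Let $y=(y_b)_b\ge0$ and $m>0$ satisfy $\sum_by_b\le m$. Perform $D$ independent trials, in each of which outcome $b$ has probability $y_b/m$ and a blank outcome has the remaining probability. Let $Z_b$ count the occurrences of $b$. Then
$$\beta(y,m)=m^D\,\mathbb E\bigl[\max_bZ_b/D\bigr]$$
is a homogeneous polynomial of degree $D$ in $(y,m)$. The expectation lies in $[0,1]$. It differs from $\max_by_b/m$ by at most $(\sum_b\operatorname{Var}(Z_b/D))^{1/2}\le\gamma$.

Define functions $A_j(x,o_{\le j},a_{\le j})$ backwards by
$$A_d=Q,\qquad A_{j-1}=\sum_{o_j}G_j\cdot\beta\bigl((A_j)_{a_j},M_j\bigr),$$
where $(A_j)_{a_j}$ is the vector obtained by varying $a_j$. Put $\hat F=A_0$. By Lemma 9, all these functions are computed by networks on $T$.

**Lemma 14.** *For every $x$ we have $|\hat F(x)-F(x)|\le\epsilon/3$. If each $W_j$ chooses an action maximizing $A_j$, the expected utility is at least $\hat F(x)-\epsilon/3$.*

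*Proof.* We claim that $A_j\ge0$ and $\sum_{a_j}A_j\le M_j$. For $j=d$ this follows from $0\le Q\le M$. If it holds for $j$, the properties of $\beta$ and $G_j$ give
$$0\le G_j\beta\le M_j,\qquad \bigl|G_j\beta-\max_{a_j}A_j\bigr|\le2\gamma M_j.\tag{3}$$
Summing the first inequality over $o_j$ and $a_{j-1}$ proves the claim for $j-1$.

Let $F_j=\sum_{o_1}\max_{a_1}\cdots\sum_{o_j}\max_{a_j}A_j$, so that $F_d=F(x)$ and $F_0=\hat F(x)$. A difference of two maxima is at most the sum of the absolute differences of their terms. Hence (3) gives
$$|F_j-F_{j-1}|\le2\gamma\cdot3\kappa^d=\epsilon/(3d),$$
which proves the first statement.

For the second, let $a(o)$ be the chosen actions and put $F'_j=\sum_{o_{\le j}}A_j(x,o_{\le j},a_{\le j}(o))$. Then $F'_d$ is the expected utility and $F'_0=\hat F(x)$. Again (3) gives $|F'_j-F'_{j-1}|\le\epsilon/(3d)$. □

### 4.1 Strategy Selection

Let $r$ be the dimension of the network for $\hat F$. Its only nontrivial inputs are the narrow policies, and $|\hat F|\le2$. As in [16], we propagate sets of partial strategies and prune them. Dominance and multiplicative rounding are not sound for signed valuations, so we round in a basis chosen from the set itself.

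Let $\tau=\epsilon/(6r|T|)$. To *prune* a set of partial strategies at a node, choose among their valuations a basis of their span that has maximum volume. By Cramer's rule, every valuation in the set has coordinates in $[-1,1]$ in this basis. Round these coordinates down to multiples of $\tau$, and keep one cheapest partial strategy for each rounded vector.

**Initialization:** At each leaf, list all values of its input and prune the list.

**Propagation:** At each internal node, combine every entry of one child's list with every entry of the other's. Compute the valuations and prune.

**Termination:** Among the entries at the root that are within the budget, select an $x$ maximizing $\hat F$. Return $\hat F(x)$, the policies $x$, and the wide policies of Lemma 14.

**Lemma 15.** *The selected $x$ satisfies $\hat F(x)\ge\hat F(x^*)-\epsilon/3$ for every $x^*$ within the budget.*

*Proof.* Suppose that a partial strategy $y$ is discarded in favor of $y'$, and that the basis comes from the partial strategies $y_1,y_2,\dots$. For any completion $z$, the value $\hat F(y,z)$ is a linear function of the valuation of $y$. Therefore
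$$|\hat F(y,z)-\hat F(y',z)|\le\tau\sum_i|\hat F(y_i,z)|\le2\tau r.$$
Start with $x^*$ and visit the nodes from the leaves up. At each node, the part of the current strategy below it belongs to the set being pruned. Replace that part by its representative. The cost never increases, and the total loss is at most $2\tau r|T|=\epsilon/3$. □

Apply Lemma 15 to optimal narrow policies $x^*$. With Lemma 14, it gives
$$\mathrm{MEU}[\mathcal L]-2\epsilon/3\le\hat F(x)\le\mathrm{MEU}[\mathcal L]+\epsilon/3,$$
and the returned strategy earns at least $\mathrm{MEU}[\mathcal L]-\epsilon$.

### 4.2 Complexity Analysis

Each $G_j$ has dimension $R=(kD\log N)^{O(k)}$. Let $r_j$ be the dimension of $A_j$. By Lemma 9,
$$r_d=2k,\qquad r_{j-1}\le R\cdot\min\bigl\{(\kappa r_j+k)^D,\ (D+1)^{\kappa r_j+k}\bigr\}.$$
For fixed $\kappa,w,d,\epsilon$, the first bound gives $r=r_0\le(\log N)^{O(1)}$. For $d=1$, the second gives $r\le(\epsilon^{-1}\log N)^{\kappa^{O(w+1)}}$.

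A pruned list has at most $(2/\tau+2)^r$ entries. Even with exhaustive search for the bases, the propagation takes $(Nr/\epsilon)^{O(r^2)}$ arithmetic operations. The networks have bit size polynomial in $|\mathcal L|$ and $r$. So do their valuations, which are multilinear in the coefficients of the different nodes. This gives the stated running times. A wide policy evaluates at most $\kappa$ networks, which takes polynomial time for fixed parameters. Theorem 4 is proved.

### 4.3 Wide Decisions That Forget a Little

No forgetting can be relaxed by letting a decision prescribe a table for its private information, as in the common information approach [18]. Suppose that $|\mathrm{pa}_{W_i}\setminus\mathrm{pa}_{W_j}|\le b$ whenever $i<j$.

**Transformation 16.** *Let $C_j=\bigcap_{i\ge j}\mathrm{pa}_{W_i}$, and call the other parents of $W_j$ private. There are at most $db$ of them. Add a wide decision $W'_j$ with parents $C_j\cup\{W'_1,\dots,W'_{j-1}\}$. Its actions are the tables from states of the private parents to actions of $W_j$. Turn $W_j$ into a chance variable that applies the table $W'_j$ to its private parents.*

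**Corollary 17.** *For fixed $\kappa,w,d,b,\epsilon$, the quasi-polynomial scheme of Theorem 4 extends to diagrams in which no forgetting is replaced by $|\mathrm{pa}_{W_i}\setminus\mathrm{pa}_{W_j}|\le b$ for all $i<j$.*

*Proof.* The sets $C_j$ increase with $j$. In a topological order, insert each $W'_j$ right after the last member of $C_j$, or at the start if $C_j$ is empty, breaking ties by $j$. This shows that the new graph is acyclic. Its wide decisions satisfy no forgetting and have at most $\kappa^{\kappa^{db}}$ states. The residual treewidth grows by at most $d(db+2)$.

Every old policy defines a policy for $W'_j$. Conversely, under any new strategy each $W'_j$ is, by substitution, a function of $C_j$ alone, so it defines an old policy. Both translations preserve the expected utility. □

## 5 Related Work

The propagation of pruned sets of valuations follows Mauá, de Campos and Zaffalon [16, 17]. Their transformation for decisions with many parents creates a node for each configuration of the parents, so it takes exponential time on a wide decision.

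Heckerman, Horvitz and Middleton [13] approximated nonmyopic value of information with the central limit theorem. Krause and Guestrin [14] gave exact algorithms for chains whose variables are observed directly, and proved that selecting observations is $\mathrm{NP}^{\mathrm{PP}}$-hard in polytrees. Decentralized detection was introduced by Tenney and Sandell [21]. Tsitsiklis and Athans [22] proved it NP-hard for dependent readings with large alphabets. Feng, Liu and Liu [8] sparsify distributions of likelihood ratios to approximate total variation distance, which corresponds to evaluating one fixed design.

In partially observable planning, Even-Dar, Kakade and Mansour [6] replace the number of states by a linear dimension. Golowich, Moitra and Rohatgi [10] obtain quasi-polynomial time from the stability of observable filters. Both works concern a single agent with perfect recall.

The networks of Section 3 are the hierarchical tensor format [12], and the expansion in Lemma 11 is of the kind used in multipole methods. Lemma 12 adapts the maximal volume principle of Goreinov and Tyrtyshnikov [11]. Savostyanov [20] controls errors of that kind through a tree of logarithmic depth. The bases used in pruning are the barycentric spanners of Awerbuch and Kleinberg [3].

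Theorem 5 uses the PCP theorem [2]. Theorem 6 combines low-degree testing [1, 4] with the two-prover simulation of Fortnow, Rompel and Sipser [9]. Feige and Shamir [7] studied finite-state verifiers that interact with two provers over many rounds. In our construction each prover answers once, with a bounded number of bits.

## 6 Conclusion

When the number of states and the residual treewidth are bounded, a fixed number of decisions can observe arbitrarily much at a quasi-polynomial price, provided that their information is nested up to boundedly many arcs. Under the stated complexity assumptions, that price cannot be made polynomial. With two unrelated sources of information, or unboundedly many wide decisions, constant additive approximation becomes NP-hard.

The exponents of the scheme are large, and we have not tested it in practice. For two or more wide decisions, the power of $\log N$ in Theorem 4 depends on $\epsilon$. We do not know whether it must. We also do not know the least number of states at which one wide decision rules out a polynomial time scheme.

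## Appendix A. Proofs of the Hardness Results

Theorems 5 and 7 share a gadget. Take a graph with $m$ edges and no isolated vertices, and give each vertex a parentless binary narrow decision. A choice $x$ of these decisions cuts $\mathrm{cut}(x)$ edges. Each edge $e$ has two *slots*, $(e,1)$ and $(e,2)$, one at each end.

A hidden variable $\Theta$ is uniform on a set of $q$ values that contains 0. Two edges $E_1,E_2$ are drawn uniformly and independently. For $i=1,2$, the slot $(E_i,i)$ *fires* with probability $\phi_i(E_i,\Theta)$, independently given these variables. No other slot fires. The wide decision sees which slots fired. We write $o_{ef}$ for the observation that $(e,1)$ and $(f,2)$ fired. The gadget *succeeds* if $\Theta=0$, two slots fired, and the decisions at their vertices differ.

The gadget is a chain with $16q$ states. List the slots vertex by vertex, with one state variable per slot. The state records $\Theta$ and, for each $i$, one of four cases: $E_i$ is not yet drawn, it was drawn and stayed silent, or it fired at a vertex with decision 0 or with decision 1. If $E_i$ is not yet drawn at the $j$th slot of kind $i$, it is drawn there with probability $1/(m-j+1)$. Take bags consisting of two consecutive states, the current decision and the current firing indicator. They show that the residual treewidth is at most 3.

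*Proof of Theorem 5.* By [2, 19], there is a constant $\rho<1$ and a polynomial reduction from 3-SAT to pairs of a graph and an integer $1\le\tau\le m$ with the following property. The maximum cut is at least $\tau$ if the formula is satisfiable, and at most $\rho\tau$ otherwise. By taking disjoint copies, we may assume that $\tau$ exceeds any given constant.

Fix $r$ and let $h=\lceil m^{1/r}\rceil$. Give the edges distinct labels $(v_1(e),\dots,v_r(e))\in\{0,\dots,h-1\}^r$, and put $v_0=0$ and $v_{-j}=-v_j$. Let $\Theta$ range over $\{-r,\dots,r\}$, so that $q=2r+1$. With $B=m^2$, set
$$\phi_1(e,\theta)=B^{-h+v_\theta(e)},\qquad\phi_2(f,\theta)=B^{-h-v_\theta(f)}.$$
Then $\Pr(\Theta=0,o_{ef})=\alpha$ for all $e,f$, where $\alpha=B^{-2h}/(qm^2)$. If $e=f$, then $\Pr(\Theta=0\mid o_{ef})=1/q$. If $e\ne f$, some $\theta$ has $v_\theta(e)-v_\theta(f)\ge1$, so this posterior is at most $1/B$.

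Let $b$ be the posterior probability of success given the observation. Summing over the observations $o_{ef}$ gives
$$\alpha\,\mathrm{cut}(x)/q\ \le\ \mathbb E\,b^2\ \le\ \alpha\,\mathrm{cut}(x)/q+\alpha .$$
Put $g=\alpha\tau/q\le1$ and $\rho'=(1+\rho)/2$. In the satisfiable case some $x$ has $\mathbb Eb^2\ge g$. Otherwise, as $\tau$ is large, every $x$ has $\mathbb Eb^2\le\rho'g$.

Now draw a hidden uniform sign $\sigma$. A *round* consists of $L$ independent gadgets, each with its own decisions, followed by a signal $Z$. The signal equals $\sigma$ if all $L$ gadgets succeed, and is a uniform sign otherwise. Run $\lceil1/(\eta g^L)\rceil$ rounds. The wide decision sees all slots and signals, and earns utility one if it guesses $\sigma$. The chain must also carry $\sigma$ and a success flag for the current round, so it has $64q$ states.

Let $b_t$ be the product of the $L$ posteriors in round $t$, and put $V=\sum_t\mathbb Eb_t^2$. Given $\sigma$ and the slots, the signal $Z_t$ equals $z$ with probability $(1+\sigma zb_t)/2$.

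In the satisfiable case we can make $V\ge1/\eta$. The statistic $\sigma\sum_tZ_tb_t$ has mean $V$ and variance at most $V$. By Chebyshev's inequality, guessing the sign of $\sum_tZ_tb_t$ is wrong with probability at most $\eta$.

In the other case, every choice of narrow policies has $V\le2\rho'^L/\eta$. Compare the law of the observations given $\sigma$ with the law in which all signals are uniform. Their $\chi^2$ divergence is $\prod_t(1+\mathbb Eb_t^2)-1\le e^V-1$. Hence any guess is right with probability at most $\frac12+\frac12\sqrt{e^V-1}$. This is at most $1/2+\eta$ for a large constant $L$.

For a formula of length $n$ we have $m=O(n^a)$, where $a$ is an absolute constant. For large $n$ it follows that
$$\log|\mathcal L|=O(m^{1/r}\log m)\le n^{2a/r}.$$
Let $\delta$ witness NP ⊄ SUBEXP. Given a large $\kappa$, take the largest $r$ with $64(2r+1)\le\kappa$. Then $r\ge\kappa/256$ and $2a/r\le\delta$. With $c=\delta/(512a)$, an algorithm as in the statement would solve 3-SAT in time $2^{O(n^\delta)}$. □

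*Proof of Theorem 6.* Take a 3-CNF formula with $n$ variables and $m\ge2$ clauses, and let $l=nm$. Use parentless binary narrow decisions $x_1,\dots,x_l$, read as $m$ consecutive assignments. A chain with three states checks that the $j$th assignment satisfies the $j$th clause for every $j$. The formula is satisfiable if and only if some $x$ passes this check and is *periodic*, meaning that $x_i=x_{i+n}$ for all $i\le l-n$. The two wide decisions will certify periodicity.

A *query* is a point $(z,z')\in\mathbb F_2^l\times\mathbb F_2^l$. For a query $y$ and vectors $v,v'\in\mathbb F_2^l$, let $[y;v,v']$ denote the four queries
$$y,\qquad y+(v,0),\qquad y+(0,v'),\qquad y+(v,v').$$
Let $S$ be the right shift, let $\circ$ be the coordinatewise product, and let $e_i$ be the $i$th unit vector. Nature picks one of four tests uniformly. Each test consists of eight queries and a target bit, and its random vectors are uniform and independent.

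- **Test 0** queries $y_0+\sum_{i\in I}y_i$ for all $I\subseteq\{1,2,3\}$. The target is 0.
- **Test 1** queries $[y;e_1,e_{n+1}]$ and $[y;0,0]$. The target is 1.
- **Test 2** queries $[y;v,v']$ and $[y;Sv,Sv']$, after setting the last coordinates of $v$ and $v'$ to zero. The target is 0.
- **Test 3** queries $[y;x\circ v,v']$ and $[y;v,x\circ v']$. The target is 0.

A function $f$ from queries to $\mathbb F_2$ *passes* if its eight values add up to the target.

Nature also picks a hidden uniform index $J\in\{1,\dots,8\}$. Decision $W_1$ sees only the $J$th query and answers one bit. Decision $W_2$ sees the test number and all eight queries, and answers eight bits. The utility is one if the clause check passes, the bits of $W_2$ add up to the target, and the $J$th of them equals the bit of $W_1$. Otherwise it is zero.

The $t$th coordinates of the queries depend only on the test number, on $x_t$, and on the random bits at positions $t$ and $t-1$. One chain with a constant number of states therefore generates the queries and performs the clause check. Its $t$th state has the previous state and $x_t$ as parents, and the observed coordinates as children. The residual treewidth is at most 3.

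Let $p$ be a polynomial of degree at most two, and let $A_{ij}$ be its coefficient of $z_iz'_j$. The sum of $p$ over $[y;v,v']$ is $v^\top Av'$. Such a $p$ always passes Test 0. It always passes Tests 1, 2 and 3 if and only if, respectively,
$$A_{1,n+1}=1,\qquad A_{i+1,j+1}=A_{ij}\ \ (i,j<l),\qquad A_{ij}(x_i+x_j)=0\ \ (i,j\le l).\tag{4}$$
If $x$ is periodic, then $p=\sum_{i\le l-n}z_iz'_{i+n}$ satisfies (4). So for a satisfiable formula both wide decisions can answer according to $p$, and $\mathrm{MEU}=1$. Conversely, (4) forces $A_{i,i+n}=1$ for all $i\le l-n$, and hence forces $x$ to be periodic.

Suppose that the formula is unsatisfiable. If $x$ fails the clause check, the utility is zero, so assume that it passes. Then $x$ is not periodic. Let $f$ be the policy of $W_1$.

By [1, 4], there is an absolute constant $\epsilon_1>0$ with the following property. A function that differs from every polynomial of degree at most two on more than $1/64$ of the points fails Test 0 with probability at least $\epsilon_1$. Suppose instead that $f$ is within $1/64$ of some such $p$. One of the conditions (4) is false for $p$. A nonzero bilinear form over $\mathbb F_2$ equals one with probability at least $1/4$, so $p$ fails the corresponding test with probability at least $1/4$. Each query is uniform, so $f$ fails that test with probability at least $1/4-8/64=1/8$.

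Whenever $f$ fails, the bits of $W_2$ either miss the target or differ from $f$ on some query. Since $J$ is independent of what $W_2$ sees, the utility is then zero with probability at least $1/8$. Thus $\mathrm{MEU}\le1-\min\{\epsilon_1,1/8\}/32$. □

*Proof of Theorem 7.* (i) Use the gadget with $\Theta\in\{-1,0,1\}$, which has 48 states. Number the edges $1,\dots,m$, put $t_e=1+e/m$, and let
$$\phi_1(e,\theta)=t_e^{\theta}/2,\qquad\phi_2(f,\theta)=t_f^{-\theta}/2 .$$
Then $\Pr(\Theta=\theta,o_{ef})=(t_e/t_f)^\theta/(12m^2)$. With $\zeta=1/(4m^2)$, we have $t_e/t_f+t_f/t_e\ge2+\zeta$ whenever $e\ne f$.

The wide decision may abstain or bet. Abstaining earns $1/2$. Betting earns $1/2+(2+\zeta)/8$ if the gadget succeeds, and $3/8$ otherwise. A bet can be profitable only at an observation $o_{ef}$ whose two vertices have different decisions. There it adds
$$\frac{2+\zeta-t_e/t_f-t_f/t_e}{96m^2}$$
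to the expected utility. This equals $1/(384m^4)$ if $e=f$, and is at most zero otherwise. Hence
$$F(x)=\frac12+\frac{\mathrm{cut}(x)}{384m^4}.$$
Since $N\ge4m$, an estimate of the MEU within $N^{-5}$ determines the maximum cut.

(ii) Given a threshold $\tau\in\{1,\dots,m\}$, replace the value variable in (i) by a binary chance variable. Its probability of being one is the former utility minus $(\tau-1/2)/(384m^4)$. Let $\xi=1/(768m^4)$. The largest attainable probability of a one is at least $1/2+\xi$ if some cut has $\tau$ edges or more. Otherwise it is at most $1/2-\xi$.

Place independent copies of this diagram at the leaves of a complete ternary tree of majority gates, and pay the bit at the root. On independent inputs of mean $1/2+y$, a gate has mean $1/2+3y/2-2y^3$. This multiplies $y$ by at least $11/8$ while $|y|\le1/4$. From there, a constant number of further levels brings $|y|$ above $1/2-\eta$. Depth $O(\log m)$ therefore suffices. The diagram has polynomial size and residual treewidth at most 3.

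Finally, order the copies and add the no-forgetting arcs among their wide decisions. In the positive case these arcs can be ignored, and $\mathrm{MEU}\ge1-\eta$. In the negative case, fix any strategy and condition on all variables of the earlier copies. The current wide decision is then a function of its own observations, so the bit of the current copy is one with probability at most $1/2-\xi$. The bits are thus stochastically dominated by independent bits of that mean. Majority is monotone, so $\mathrm{MEU}\le\eta$. □
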